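# Energy Thresholds for Pointing under Principal-Axis Roll Commands with the Periodic Event-Triggered Reference Governor on $SO(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks whether the boresight of a rigid body settles when the Periodic Event-Triggered Explicit Reference Governor (PET-ERG) follows a target that only rolls about that boresight. We assume that the boresight is a principal axis and that the target lies outside the range of the repulsive field. The answer depends on the energy level that the governor enforces. Below a closed-form bound on this level, the pointing error decays exponentially for every roll profile and every governor gain. At higher levels convergence can fail while all constraints hold: for elongated axisymmetric bodies and suitable gains, a uniform roll produces stable coning. We then study the critical level, in the worst case over roll profiles and governor gains, in two limits. For slender physical bodies with transverse inertia $\lambda$ and inner-loop gains $k_p,k_d$, it tends to $\min\{2k_p,2k_d^2/\lambda\}$, whatever the trigger parameters. For a fixed body and $k_d\to0$, it has order $k_d$ if the transverse inertias are equal and order $k_d^2$ otherwise. In the latter case we obtain the exact constant for the continuous governor and for an explicit range of trigger margins.

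## I. INTRODUCTION

Spacecraft often have to hold a sensor or antenna on a fixed direction while turning about it, for example to scan or to keep solar panels illuminated. Such a roll command is a particularly simple moving target on $SO(3)$. It never approaches a forbidden pointing cone. If the boresight is a principal axis, the model linearized at rest also predicts that rolling has no effect on the pointing error.

The Explicit Reference Governor (ERG) [1] handles torque and pointing constraints by keeping the energy $V$ of a proportional-derivative (PD) loop below a level $\Gamma$. Its attitude versions [2], [3] guarantee safety for moving targets and convergence for constant ones. Other work addresses moving targets through feedforward [4], or prioritizes tilt because the standard PD law corrects it slowly at large yaw errors [5]. Decoupled and constrained pointing have also been obtained at the kinematic level [6], [7]. These results concern different control loops and do not say whether the governed PD loop keeps its pointing during a roll.

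The closest work is the PET-ERG of Nakano, Suzuki, Ohashi, Chikami, and Otabe [8]. They add a sampled test that suspends the reference motion, and they prove exponential convergence to a constant target from almost all admissible attitudes. Their proof relies on the reference having finite total variation, which fails under a persistent roll. It is therefore natural to ask whether the energy level and the trigger still make the boresight converge.

We show that this is decided by a further threshold $\Gamma^*$, which is unrelated to the constraints. Throughout, the boresight is a principal axis, and roll commands lie outside the range of the repulsive field. Theorem 1 gives a closed-form lower bound on $\Gamma^*$ for the full nonlinear dynamics. Theorem 2 exhibits stable coning under a uniform roll. Theorem 3 shows that the bound becomes exact for slender bodies. Theorem 4 gives the order of $\Gamma^*$ under light damping for every inertia, and identifies cases in which the trigger does not improve the leading constant.

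The instability mechanisms have classical counterparts in the half-frequency whirl of rotors [9] and in parametric and combination resonance [10]. Our Lyapunov function uses a standard cross term, as in [8], with weights suggested by the theory of complex stability radii [11]. The contribution is to determine how strongly a governed roll can drive these mechanisms.

### Notation and Preliminaries

We write $\hat ab=a\times b$, denote the inverse of the hat map by $\vee$, and set $\operatorname{sk}(A)=(A-A^\top)/2$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. We identify $\mathbb R^2$ with $\mathbb C$ and put $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Positive constants $c,C$ may change from line to line. Two standard results are used.

*Averaging* (cf. [12]). Suppose that the matrices $M_n(t)$ are uniformly bounded and $\int_0^tM_n\to\int_0^tM$ uniformly on $[0,T]$. Then the transition matrices of $\dot z=M_nz$ converge to that of $\dot z=Mz$, uniformly on $[0,T]$. This follows from integration by parts and Gronwall's inequality.

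*Hopf's theorem* [13]. Consider an equilibrium of a smooth family of vector fields with parameter $\Omega$. Suppose that a simple pair of nonreal eigenvalues crosses into the right half-plane with nonzero speed as $\Omega$ increases through $\Omega_0$, and that all other eigenvalues have negative real parts. Then the small periodic orbits with nearly the critical period form a single branch $\Omega=\Omega_0+a\epsilon^2+o(\epsilon^2)$, where $\epsilon$ is the amplitude. If $a>0$, they are orbitally asymptotically stable for small $\epsilon$.

## II. PROBLEM STATEMENT

The attitude $R\in SO(3)$ and body angular velocity $\omega$ obey

$$\dot R=R\hat\omega,\qquad J\dot\omega=J\omega\times\omega+\tau. \tag{1}$$

The constraints are $\|\tau\|\le\tau_{\max}$ and $a_c^\top Ra_b\ge\cos\theta_c$, where $a_b$ is the boresight. We assume that $a_b$ is a principal axis and choose coordinates with

$$a_b=e_3,\qquad J=\operatorname{diag}(J_1,J_2,J_3),\qquad \lambda:=\max\{J_1,J_2\},\qquad \Delta:=|J_1-J_2|.$$

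We call $J>0$ *physical* if $\Delta\le J_3\le J_1+J_2$, as holds for every mass distribution.

A *roll command* is a target of the form

$$R_d(t)=R_0\exp(s_d(t)\hat e_3),$$

where $s_d$ is continuous and $R_0$ is strictly admissible. The commanded direction $R_d(t)e_3=R_0e_3$ is constant. The problem is to decide when $R(t)e_3\to R_0e_3$ for every roll command.

## III. CONTROL ARCHITECTURE

We use the two loops of [8] without modification.

### A. Attitude Stabilization Controller

For an auxiliary reference $R_g$, the torque and the energy are

$$\tau=k_p\operatorname{sk}(R^\top R_g)^\vee-k_d\omega,\qquad V=\tfrac12\omega^\top J\omega+k_p\phi(R^\top R_g), \tag{2}$$

where $k_p,k_d>0$ and $\phi(Q)=\frac12\operatorname{tr}(I_3-Q)$.

With this law, a roll at zero pointing error is possible only about a principal axis. Indeed, such a motion has $\omega=ra_b$ and $\tau\parallel a_b$, so the transverse part of (1) reads $\dot r(Ja_b)_\perp=r^2Ja_b\times a_b$. If $a_b$ is not principal, the two constant vectors are nonzero and orthogonal, which forces $r=0$.

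### B. Periodic Event-Triggered Reference Governor

Let $t_k=t_0+kT_s$. On $[t_k,t_{k+1})$ the reference follows

$$\dot R_g=\kappa(\Gamma-V)\,\mathbf 1_{\{c_\Gamma V(t_k)\le\Gamma(t_k)\}}\,\frac{\rho_n}{\max\{\|\rho_n\|,\varepsilon\}}.$$

Here $\rho_n$ is the negative gradient, in the Frobenius metric, of $\phi(R_g^\top R_d)$ plus a repulsive potential. The level is

$$\Gamma=\min\{\Gamma_d,\ \Gamma_g(R_g),\ k_p(2-\varepsilon_\Gamma)\},$$

where $V\le\Gamma_d$ ensures the torque constraint and $V\le\Gamma_g$ ensures the pointing constraint. Initially $R=R_g=R_0$ and $V\le\Gamma$.

We assume that the repulsive potential vanishes near the circle $\{R_0\exp(s\hat e_3)\}$. Since $\Gamma_g$ depends only on the clearance of $R_ge_3$, the level is a constant $\Gamma\in(0,2k_p)$ on this circle. We treat it as a parameter. Under a roll command, $R_g=R_0\exp(s\hat e_3)$ with

$$\dot s=\kappa(\Gamma-V)\,\mathbf 1_{\{c_\Gamma V(t_k)\le\Gamma\}}\,N(s_d-s),\qquad N(\ell)=\frac{\sin\ell}{\max\{\sqrt2|\sin\ell|,2\varepsilon\}}. \tag{3}$$

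Since $\dot V\le C|\dot s|\le C|\Gamma-V|$, the inequality $V\le\Gamma$ persists. The PET-ERG has $c_\Gamma>1$. We also allow $c_\Gamma=1$, for which the indicator always equals one and (3) is the continuous ERG.

**Definition 1.** Fix $J,k_p,k_d,c_\Gamma,T_s,\varepsilon$. A level $\Gamma\in(0,2k_p)$ *leaks* if $R(t)e_3\not\to R_0e_3$ for some gain $\kappa>0$, some roll command, and some initial velocity with $V(t_0)\le\Gamma$. The *critical level* $\Gamma^*$ is the infimum of the leaking levels, or $2k_p$ if there are none.

## IV. POINTING UNDER ROLL COMMANDS ON $SO(3)$

### A. Tilt and Twist Dynamics

Let $p=R_ge_3$, and let $\theta$ be the angle between $Re_3$ and $p$. When $V<2k_p$, the rotation $R_g^\top R$ has a unique unit quaternion $(q_0,q_1,q_2,q_3)$ with $q_0>0$. Define the *twist* $\psi\in(-\pi,\pi)$ and the *tilt* $x\in\mathbb C$ by

$$q_0+iq_3=\cos(\theta/2)e^{-i\psi/2},\qquad x=2(q_1+iq_2)(q_0-iq_3).$$

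Then $|x|=\sin\theta$. We also set

$$w=\omega_1+i\omega_2,\qquad H=J_1\omega_1+iJ_2\omega_2,\qquad r=\omega_3,\qquad \xi=(x,H),$$

$$\mu=\cos^2(\theta/2),\qquad u=k_p\sin^2(\psi/2),\qquad y=\tfrac12k_p\sin\psi.$$

Note that $y^2=u(k_p-u)$.

**Lemma 1.** If $R_g=R_0\exp(s\hat e_3)$ and $V<2k_p$, then

$$\dot x=w\cos\theta-irx,\qquad \tfrac{d}{dt}(1-\cos\theta)=\langle x,w\rangle, \tag{4}$$

$$\dot H=-irH+iJ_3rw-k_dw-(k_p-u-iy)x, \tag{5}$$

$$J_3\dot r=(J_1-J_2)\omega_1\omega_2-k_dr+2\mu y, \tag{6}$$

$$\dot\psi=\dot s-r-\frac{\langle ix,w\rangle}{2\mu}, \tag{7}$$

$$V=\tfrac12\langle w,H\rangle+\tfrac12J_3r^2+2k_p(1-\mu)+2\mu u\ \ge\ \tfrac12J_3r^2+2u. \tag{8}$$

Relations (5), (6), and (8) hold for any motion of $R_g$ with $V<2k_p$.

*Proof.* The vector $\gamma=R^\top p$ satisfies $x=\gamma_2-i\gamma_1$, $\gamma_3=\cos\theta$, and $\dot\gamma=\gamma\times\omega$. This gives (4).

The proportional torque is $-2k_pq_0(q_1,q_2,q_3)$. Its axial part is $2\mu y$, and its transverse part is

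$$-k_p\cos(\psi/2)e^{-i\psi/2}x=-(k_p-u-iy)x.$$

Substitution in (1) gives (5) and (6).

By the quaternion kinematics, the logarithmic derivative of $q_0+iq_3$ is $i(r-\dot s)/2-x\bar w/(4\mu)$. Its imaginary part gives (7). Finally, (8) follows from $\phi=2(1-q_0^2)$ and $u\le k_p$. ∎

Equation (5) shows how roll reaches the pointing loop. Twist lowers the tilt stiffness by $u$ and adds a torque $iyx$ perpendicular to the tilt.

### B. Stability Analysis

The first result applies to any governor and any target.

**Theorem 1.** Let $0<\Gamma<2k_p$ and $\eta=\Gamma/(2k_p)$, and suppose that

$$\sqrt{\frac\Gamma2}\left(\frac{\Delta}{\sqrt{J_3}}+\sqrt{\eta J_3}+\sqrt{\lambda+\eta J_3}\right)<k_d. \tag{9}$$

Then every solution of (1)–(2) with locally absolutely continuous $R_g$ and $V\le\Gamma$ satisfies

$$\theta(t)+|w(t)|\le Ce^{-c(t-t_0)}\big(\theta(t_0)+|w(t_0)|\big)+C\int_{t_0}^te^{-c(t-t')}\|\dot p(t')\|\,dt', \tag{10}$$

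where $c,C$ depend only on $J,k_p,k_d,\Gamma$. In particular, $\Gamma$ does not leak. For every physical $J$,

$$\Gamma^*\ge\min\{2k_p,\ k_d^2/(6\lambda)\}. \tag{11}$$

*Proof.* Put $g=\Gamma/2$. By (8),

$$u+J_3r^2/4\le g,\qquad 1-\mu\le\eta<1. \tag{12}$$

For a constant $n>0$, consider

$$W=\langle w,H\rangle+n\langle x,H\rangle+(2k_p-2g+nk_d)(1-\cos\theta).$$

First suppose that $\dot p=0$. Equations (4) and (5) give

$$\tfrac d{dt}\langle w,H\rangle=2(J_2-J_1)r\omega_1\omega_2-2k_d|w|^2-2(k_p-u)\langle x,w\rangle+2y\langle ix,w\rangle,$$

$$\tfrac d{dt}\langle x,H\rangle=\langle w,H\rangle\cos\theta-J_3r\langle ix,w\rangle-k_d\langle x,w\rangle-(k_p-u)|x|^2.$$

With $\zeta=u-g+i(y-nJ_3r/2)$, it follows that

$$\dot W\le-(2k_d-n\lambda-\Delta|r|)|w|^2+2\langle\zeta x,w\rangle-n(k_p-u)|x|^2.$$

This quadratic form is uniformly negative definite if, on the compact set (12),

$$n(2k_d-n\lambda-\Delta|r|)>\frac{|\zeta|^2}{k_p-u}. \tag{13}$$

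To verify (13), observe that

$$(g-u)^2+y^2\le g(k_p-u),\qquad J_3^2r^2/4\le J_3(g-u)\le\eta J_3(k_p-u).$$

The right-hand side of (13) is therefore at most $(\sqrt g+n\sqrt{\eta J_3})^2$. Also, $|r|\le2\sqrt{g/J_3}$. Choose $n=\sqrt{g/(\lambda+\eta J_3)}$. The left-hand side of (13) then exceeds the right-hand side by at least

$$2n\left[k_d-\sqrt g\left(\frac\Delta{\sqrt{J_3}}+\sqrt{\eta J_3}+\sqrt{\lambda+\eta J_3}\right)\right],$$

which is positive by (9).

Next, $|H|^2\le\lambda\langle w,H\rangle$ and $1-\cos\theta\ge|x|^2/2$. Hence $W$ is positive definite provided that

$$n^2\lambda<4(k_p-g)+2nk_d. \tag{14}$$

This holds because $n^2\lambda\le g<nk_d$. By (12), $\theta$ is bounded away from $\pi$. Thus $W$ and $|x|^2+|w|^2$ are both comparable to $\theta^2+|w|^2$, and $\dot W\le-cW$.

If $p$ moves, $\dot\gamma$ acquires the term $R^\top\dot p$. This changes $\dot x$ by at most $\|\dot p\|$. Since $\dot p\perp p$, it changes the derivative of $\cos\theta$ by at most $|x|\|\dot p\|$. Therefore $\dot W\le-cW+C\sqrt W\|\dot p\|$, which proves (10).

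Finally, let $J$ be physical and denote the parenthesis in (9) by $B$. If $J_3\le\lambda$, then $\Delta\le J_3$ gives $B\le(2+\sqrt2)\sqrt\lambda$. If $\lambda\le J_3\le2\lambda$, then $\Delta\le2\lambda-J_3$ gives

$$B\le2\lambda/\sqrt{J_3}+\sqrt{\lambda+J_3}.$$

This expression decreases on $[\lambda,2\lambda]$, so the same bound holds. Since $(2+\sqrt2)^2<12$, we obtain (11). ∎

Condition (9) can be enforced by increasing $\varepsilon_\Gamma$, so the guarantees of [8] are retained. Under this condition, only the motion of the reference boresight appears as an input in (10), however much the reference rolls.

### C. Coning under a Uniform Roll

Without a restriction on $\Gamma$, even a constant roll rate can destroy pointing convergence.

**Theorem 2.** Let $J_1=J_2=\lambda$ and $k_p(\lambda-2J_3)>2k_d^2$. Define

$$u_0=\frac{k_d^2}{\lambda-2J_3},\qquad \Omega_0=\frac{2\sqrt{u_0(k_p-u_0)}}{k_d},\qquad V_0=2u_0+\tfrac12J_3\Omega_0^2.$$

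Suppose that $c_\Gamma V_0<\Gamma<2k_p$, and fix a sufficiently large $\kappa$. Then, for every $\Omega>\Omega_0$ sufficiently close to $\Omega_0$, the closed loop with $s_d=\Omega t$ has a motion with constant pointing error $\theta>0$, in which the boresight circles $p$ at the rate $\Omega/2$. This motion is orbitally asymptotically stable in the variables $(x,w,r,\psi,s_d-s)$. It satisfies the event condition at every sampling instant.

*Proof.* Put $\ell=\Omega t-s$. While $c_\Gamma V<\Gamma$ and $\ell$ is small, (3)–(7) form a smooth autonomous system with $\dot s=\kappa(\Gamma-V)\sin\ell/(2\varepsilon)$. For $\Omega$ near $\Omega_0$ and large $\kappa$, it has the equilibrium

$$x=w=0,\qquad r=\Omega,\qquad 2y=k_d\Omega,\qquad \sin\ell=\frac{2\varepsilon\Omega}{\kappa(\Gamma-V)},$$

with $0<\psi<\pi/2$. At $\Omega=\Omega_0$ we have $u=u_0$ and $V=V_0$. The symmetry $(x,w)\mapsto(-x,-w)$ splits the Jacobian into a roll block and a tilt block.

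For the roll block, denote variations by tildes and set $b=\tilde\psi+\tilde\ell$. Then

$$\dot b=-\tilde r,\qquad J_3\dot{\tilde r}=k_p(b-\tilde\ell)\cos\psi-k_d\tilde r,\qquad \dot{\tilde\ell}=-G\tilde\ell+\frac{\Omega\tilde V}{\Gamma-V}.$$

The only coefficient depending on $\kappa$ is $G=\Omega\cot\ell$, which tends to $+\infty$ with $\kappa$. One eigenvalue therefore tends to $-\infty$, and the other two tend to the roots of $J_3\sigma^2+k_d\sigma+k_p\cos\psi$. Thus this block is Hurwitz for large $\kappa$.

By (4) and (5), the tilt eigenvalues are $\sigma-i\Omega/2$ and their conjugates, where

$$\lambda\sigma^2+\big(k_d+i(\lambda-J_3)\Omega\big)\sigma+(k_p-u)(1-u/u_0)=0.$$

At $\Omega_0$, one root is zero and the other has real part $-k_d/\lambda$. Since $du/d\Omega>0$, the constant term has a negative derivative there. Implicit differentiation gives $\operatorname{Re}(d\sigma/d\Omega)>0$ for the zero root. Hence the spectral hypotheses of Hopf's theorem hold.

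The bifurcating branch is explicit. For small $\theta>0$, take

$$x=e^{-i\Omega t/2}\sin\theta,\qquad w=\tfrac i2\Omega x,\qquad r=\mu\Omega,$$

$$u=\frac{k_d^2}{(\lambda-J_3)\cos\theta-J_3},\qquad \Omega=\frac{2y}{k_d}=\frac{2\sqrt{u(k_p-u)}}{k_d}.$$

Equations (4) and (6) hold, and (7) holds with $\dot s=\Omega$. Equation (5) reduces to

$$k_p-u=\tfrac14\Omega^2\big((\lambda-J_3)\cos\theta-J_3\big),$$

which is true by the choice of $u$. Since $V$ is constant, a constant lag $\ell$ solves (3).

Because $u_0<k_p/2$, this branch satisfies $\Omega=\Omega_0+a\theta^2+O(\theta^4)$ with $a>0$. Hopf's theorem gives orbital asymptotic stability. Nearby solutions remain in the region $c_\Gamma V<\Gamma$, so they also solve the triggered system. ∎

### D. Critical Level for Slender Bodies

To bound $\Gamma^*$ from above, we convert linear amplification into nonconvergence of the triggered nonlinear loop.

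A *stroke* is a piecewise $C^1$ function $\psi^\circ:[0,L]\to(-\pi,\pi)$, with $L>0$, for which the solution of

$$J_3\dot r^\circ=k_p\sin\psi^\circ-k_dr^\circ,\qquad r^\circ(0)=0,$$

satisfies $r^\circ(L)=0$ and

$$\sup\big(\tfrac12J_3(r^\circ)^2+2u^\circ\big)<\Gamma,\qquad \sup\tfrac12J_3(r^\circ)^2<\Gamma/c_\Gamma. \tag{15}$$

Here $u^\circ,y^\circ$ denote the values of $u,y$ at $\psi^\circ$. Let $\Phi$ be the transition matrix over $[0,L]$ of the linear system for $\xi$ obtained from (4)–(5) by setting $\cos\theta=1$, $r=r^\circ$, and $\psi=\psi^\circ$.

**Lemma 2.** Suppose that, in some fixed norm, every $\xi\ne0$ has a stroke with $|\Phi\xi|>|\xi|$. Then $\Gamma$ leaks. The leak can be produced from every sufficiently small initial velocity not parallel to $e_3$, with the event condition satisfied at all sampling instants.

*Proof.* By compactness of the unit sphere, there are finitely many strokes and a number $a>0$ such that every $\xi$ satisfies $|\Phi\xi|\ge(1+2a)|\xi|$ for one of them. We first treat $\psi$ as the input of (4)–(6).

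Fix a small $\delta>0$. To execute a stroke from time $t'$, prescribe

$$\psi(t)=\Theta(t)\psi^\circ(t-t').$$

Here $\Theta$ is a $C^1$ cutoff with values in $[0,1]$. It vanishes near the endpoints, the break points of $\psi^\circ$, and the sampling instants. It equals one outside a set of measure $O(\delta^2)$ and satisfies $|\dot\Theta|=O(\delta^{-2})$, uniformly in $t'$.

Suppose that $|\xi(t')|\le\delta$ and $|r(t')|\le\delta$. Gronwall's inequality and (6) give, throughout the stroke,

$$|\xi(t)|\le C|\xi(t')|,\qquad r(t)=r^\circ(t-t')+e^{-k_d(t-t')/J_3}r(t')+O(\delta^2).$$

The coefficients of the equation for $\xi$ thus differ from the nominal ones by $O(\delta)$ in $L^1$. For small $\delta$, a suitable stroke multiplies $|\xi|$ by at least $1+a$ and ends with $|r|\le\delta$.

By (8), $V\le\frac12J_3(r^\circ)^2+2u^\circ+O(\delta)$. At the sampling instants $\psi=0$, so there $V\le\frac12J_3(r^\circ)^2+O(\delta)$. Hence (15) ensures the event condition and keeps $\Gamma-V$ bounded away from zero.

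Apply strokes until one ends with $|\xi|>\delta$, and then set $\psi=0$. During this rest phase $V=O(\delta^2)$ and $\dot V=-k_d\|\omega\|^2$. LaSalle's principle gives $(\xi,r)\to0$, so the strokes can resume after a finite time. The vector $\xi$ never vanishes, because it is initially nonzero and solves a homogeneous linear equation. Repeating this procedure gives $|\xi|>\delta$ at arbitrarily large times.

It follows that $\theta\not\to0$. Otherwise, since $\dot x$ is uniformly continuous, Barbalat's lemma would give $\dot x\to0$, and (4) would give $\xi\to0$.

It remains to produce this motion with the governor. Define $s$ by (7) and $s(t_0)=0$. Then $\dot s$ is continuous and bounded. For large $\kappa$, the local inverse of $N$ at zero defines the continuous command

$$s_d=s+N^{-1}\!\left(\frac{\dot s}{\kappa(\Gamma-V)}\right).$$

The constructed motion is the solution of (1)–(3) for this command. ∎

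**Theorem 3.** Fix $k_p,k_d,\lambda,T_s>0$ and $c_\Gamma\ge1$. As $J_3\to0$ through physical inertias,

$$\Gamma^*\to\min\{2k_p,\ 2k_d^2/\lambda\}.$$

*Proof.* Since $\Delta\le J_3$, the parenthesis in (9) tends to $\sqrt\lambda$, uniformly in $\Gamma$. This proves the lower bound.

For the upper bound, let $2k_d^2/\lambda<\Gamma<2k_p$. Choose a constant twist $\psi_1>0$ for which $k_d^2/\lambda<u<\Gamma/2$. Apply $\psi^\circ=\pm\psi_1$ on $[0,L_0]$, and then reverse its sign until $r^\circ$ returns to zero. The reversal takes at most $(J_3/k_d)\ln2$. Since $|r^\circ|\le k_p/k_d$, both inputs are strokes for small $J_3$.

Put $(X,Y)=e^{i\int r^\circ}(x,H)$, which preserves the Euclidean norm. We have $w=H/\lambda+O(J_3)|H|$. Thus, on $[0,L_0]$, the linear system converges to

$$\lambda\ddot X+k_d\dot X+(k_p-u\mp iy)X=0,\qquad Y=\lambda\dot X,$$

where $u,y$ are evaluated at $\psi_1$. The reversal changes the transition matrix by $O(J_3)$.

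For the upper sign, the discriminant is $D=k_d^2-4\lambda(k_p-u)+4i\lambda y$. The inequality $\operatorname{Re}\sqrt D>k_d$ is equivalent to $\lambda y^2>k_d^2(k_p-u)$, that is, to $\lambda u>k_d^2$. Hence there is a characteristic root $\sigma_+$ with positive real part. The other root $\sigma_-$ is nonreal because $y\ne0$.

The quantity $Y-\lambda\sigma_-X$ grows like $e^{\sigma_+t}$. For the other sign, $Y-\lambda\bar\sigma_-X$ grows like $e^{\bar\sigma_+t}$. Since $\sigma_-\ne\bar\sigma_-$, at least one of them has initial modulus at least $c|\xi|$.

Choose $L_0$ large and then $J_3$ small. Every $\xi$ is then at least doubled in norm by one of the two strokes, and Lemma 2 applies. ∎

In the slender limit, the cap $\Gamma<2k_p$ of [8] therefore suffices exactly when the transverse damping ratio $k_d/(2\sqrt{k_p\lambda})$ is at least $1/2$. The trigger does not change the limit. The roll energy of these strokes is stored almost entirely in the twist, which the command releases briefly at each sampling instant.

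### E. Critical Level under Light Damping

We now fix the body and let $k_d\to0$. Define

$$\nu_j=\sqrt{k_p/J_j},\qquad \nu=\nu_1+\nu_2,\qquad \varrho=\nu_3/\nu,$$

$$\beta(\vartheta)=\frac4\pi\int_0^{\pi/2}\sin\big(\min\{\varrho t,\vartheta\}\big)\sin t\,dt.$$

The trigger enters through the angles

$$\vartheta_-=\arcsin c_\Gamma^{-1/2},\qquad \vartheta_+=\begin{cases}\min\{\pi/2,\ \vartheta_-+\nu_3T_s/2\},&\varrho\ne1,\\ \pi/2,&\varrho=1.\end{cases}$$

**Theorem 4.** Fix $J$, $k_p$, $T_s$, and $c_\Gamma\ge1$, and let $k_d\to0$.

(i) If $J_1\ne J_2$, then

$$\frac K{\beta(\vartheta_+)^2}\le\liminf\frac{\Gamma^*}{k_d^2}\le\limsup\frac{\Gamma^*}{k_d^2}\le\frac K{\beta(\vartheta_-)^2},$$

where

$$K=\frac{8J_3\sqrt{J_1J_2}}{(\sqrt{J_1}-\sqrt{J_2})^2\,(J_3+2\sqrt{J_1J_2})^2}.$$

In particular, if $c_\Gamma\sin^2(\frac\pi2\min\{\varrho,1\})\le1$, then $\Gamma^*/k_d^2\to K/\beta(\pi/2)^2$ for every $T_s$. This includes the continuous ERG.

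(ii) If $J_1=J_2=\lambda$, then

$$\frac{2\pi\nu_1}{1+J_3/\lambda}\le\liminf\frac{\Gamma^*}{k_d}\le\limsup\frac{\Gamma^*}{k_d}\le2\pi\nu_1.$$

*Proof of (i).* We derive a normal form, bound the resonant part of the roll rate, and then prove the two inequalities.

*Normal form.* Let $V=O(k_d^2)$. Then $x,w,r,y=O(k_d)$, while $u$ and $1-\cos\theta$ are $O(k_d^2)$. Put

$$\Pi=H-\tfrac i2J_3rx,\qquad b_j=1-\frac{J_3}{2J_j},\qquad d_j=\frac{k_d}{2J_j}.$$

Since $J_3\dot r=2y+O(k_d^2)$, the term $iyx$ cancels in $\dot\Pi$. Up to errors $O(k_d^2)|\xi|$, the real and imaginary parts satisfy

$$\dot x_1=\Pi_1/J_1+rb_1x_2,\qquad \dot\Pi_1=-k_px_1-2d_1\Pi_1+rb_2\Pi_2,$$

$$\dot x_2=\Pi_2/J_2-rb_2x_1,\qquad \dot\Pi_2=-k_px_2-2d_2\Pi_2-rb_1\Pi_1.$$

Set $l_j=(k_pJ_j)^{1/4}$ and $z_j=l_jx_j+i\Pi_j/l_j$. To the same accuracy,

$$\begin{aligned}\dot z_1&=-i\nu_1z_1-d_1(z_1-\bar z_1)+r(\chi_0z_2+\chi\bar z_2),\\ \dot z_2&=-i\nu_2z_2-d_2(z_2-\bar z_2)+r(-\chi_0z_1+\chi\bar z_1),\end{aligned} \tag{16}$$

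where $\chi_0=\frac12(b_1l_1/l_2+b_2l_2/l_1)$ and

$$\chi=\frac12\left(\frac{b_1l_1}{l_2}-\frac{b_2l_2}{l_1}\right)=\frac{(\sqrt{J_1}-\sqrt{J_2})(J_3+2\sqrt{J_1J_2})}{4(J_1J_2)^{3/4}}.$$

Thus $K=J_3/(2\chi^2J_1J_2)$. The terms with $\chi_0$ cancel in the derivative of $|z|^2=|z_1|^2+|z_2|^2$, leaving

$$\tfrac d{dt}|z|^2=-4\sum_{j=1}^2d_j(\operatorname{Im}z_j)^2+4\chi r\operatorname{Re}(z_1z_2)+O(k_d^2)|z|^2. \tag{17}$$

*Resonant part of the roll rate.* Fix $\hat\Gamma>0$, let $\Gamma\le\Gamma_0:=\hat\Gamma k_d^2$, and put $r_0=\sqrt{2\Gamma_0/J_3}$. We claim that on every interval $I$ of length $L$,

$$\left|\int_Ire^{-i\nu t}dt\right|\le\tfrac12r_0\beta(\vartheta_+)L+(C+o(1))k_d. \tag{18}$$

Here $C$ is independent of $L$. For fixed $L$, the $o(1)$ term is uniform over levels, commands, and gains.

By (8) and $(2\mu y)^2\le4k_p\mu u$, we have $r^2+(2\mu y)^2/(J_3k_p)\le r_0^2$. Equation (6) then gives

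$$\sqrt{r^2+\dot r^2/\nu_3^2}<r_0+Ck_d^2.$$

Therefore $f=r/(r_0+Ck_d^2)$ has the property that $\arcsin f$ is $\nu_3$-Lipschitz. On any interval where $|\arcsin f|\le\vartheta\le\pi/2$, it follows that

$$f(t'+t)-f(t'-t)\le2\sin\min\{\nu_3t,\vartheta\},\qquad t\ge0.$$

Apply this, and the same estimate for $-f$, on half-periods centered at the zeros of $\sin(\nu t+\alpha)$. For every phase $\alpha$, each half-period contributes at most $\frac12\beta(\vartheta)\pi/\nu$ to $\int f\sin(\nu t+\alpha)\,dt$. The incomplete half-periods contribute $O(1)$. Taking $\vartheta=\pi/2$ proves (18) when $\vartheta_+=\pi/2$.

In the remaining case $\nu_3\ne\nu$. The energy dissipated on $I$ is at most $\epsilon\Gamma_0$, where $\epsilon=2k_dL/\min_jJ_j$. Let $t''$ be the first sampling instant in $I$ at which $V>(1/c_\Gamma+\epsilon)\Gamma_0$, or the right endpoint if there is none.

At the sampling instants in $I$ before $t''$, we have $|f|\le c_\Gamma^{-1/2}+o(1)$. Hence $|\arcsin f|\le\vartheta_++o(1)$ on this part of $I$, except within $T_s$ of its ends. The preceding estimate applies there.

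After $t''$, the event condition fails at every sampling instant in $I$, so $\dot s=0$. Thus $\dot\psi=-r+O(k_d^2)$ and $J_3\dot r=k_p\psi+O(k_d^2)$. Up to $o(k_d)$, the rate $r$ is a sinusoid of amplitude $O(k_d)$ and frequency $\nu_3\ne\nu$. This part contributes at most $(C+o(1))k_d$, which proves (18).

*Lower bound.* Let $z^0$ be the value of $z$ at the left endpoint $t_I$ of $I$. By (16),

$$z_j(t)=z_j^0e^{-i\nu_j(t-t_I)}+o(1)|z^0|.$$

Integrating (17) and using (18), we find that the increment of $|z|^2$ over $I$ is at most

$$-2L\Big[d_1|z_1^0|^2+d_2|z_2^0|^2-|\chi|r_0\beta(\vartheta_+)|z_1^0||z_2^0|\Big]+(C+o(1))k_d|z^0|^2.$$

If $\hat\Gamma<K/\beta(\vartheta_+)^2$, the bracket is at least $ck_d|z^0|^2$. Choose $L$ large and then $k_d$ small. Then $|z|^2$ is multiplied by at most $1-k_d$ over every interval of length $L$. Hence no level $\Gamma\le\Gamma_0$ leaks.

*Upper bound.* Let $\Gamma=\hat\Gamma k_d^2$ with $\hat\Gamma>K/\beta(\vartheta_-)^2$. Now choose $r_0$ proportional to $k_d$ so that

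$$Kk_d^2/\beta(\vartheta_-)^2<\tfrac12J_3r_0^2<\Gamma.$$

Let $f$ be the odd function with $f(\pi/\nu-t)=f(t)$ that equals $\sin\min\{\nu_3t,\vartheta_-\}$ on $[0,\pi/(2\nu)]$. Set

$$r^\circ=\pm r_0f,\qquad \psi^\circ=\arcsin\frac{J_3\dot r^\circ+k_dr^\circ}{k_p}.$$

Then $\frac12J_3(r^\circ)^2+2u^\circ\le\frac12J_3r_0^2+O(k_d^3)$ and $f^2\le1/c_\Gamma$. For small $k_d$, these inputs are strokes whenever they end at a zero of $f$. The normal form (16) holds for their linear systems.

Put $a_j=e^{i\nu_jt}z_j$ and average in the slow time $k_dt$. The mean of $fe^{i\nu t}$ is $i\beta(\vartheta_-)/2$. The mean of $fe^{i(\nu_1-\nu_2)t}$ is zero, because $f$ contains only odd harmonics of $\nu$. The averaged system is

$$\frac d{dt}\begin{pmatrix}a_1\\ \pm i\bar a_2\end{pmatrix}=\begin{pmatrix}-d_1&d_0\\ d_0&-d_2\end{pmatrix}\begin{pmatrix}a_1\\ \pm i\bar a_2\end{pmatrix},\qquad d_0=\tfrac12\chi r_0\beta(\vartheta_-).$$

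Since $d_0^2>d_1d_2$, this matrix has a positive eigenvalue. Its eigenvector $(\alpha_1,\alpha_2)$ has nonzero entries and does not depend on $k_d$. By the parallelogram law, one of the growing coordinates $\alpha_1a_1\pm i\alpha_2\bar a_2$ has initial modulus at least $c|z|$.

On a sufficiently long fixed interval of slow time, one of the two strokes therefore at least doubles $|z|$ for small $k_d$. At both ends $r^\circ=0$, so $|z|$ is the same norm of $\xi$ there. Lemma 2 completes the proof of (i). ∎

*Proof of (ii).* Let $V\le\Gamma_0:=\hat\Gamma k_d$. Put $h=J_3r$ and $A=\langle ix,w\rangle$. Lemma 1 gives

$$\lambda\dot A=h\langle x,w\rangle-k_dA+y|x|^2,\qquad \dot h=2y+O(k_d^{3/2}).$$

Consequently, the function

$$F=\tfrac12\lambda|w|^2+k_p(1-\cos\theta)-\tfrac12hA+\frac{h^2|x|^2}{8\lambda}$$

satisfies

$$\dot F=-k_d|w|^2+\Big(u-\frac{h^2}{4\lambda}\Big)\langle x,w\rangle+O(k_d^{3/2})|\xi|^2. \tag{19}$$

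By (8), the coefficient of $\langle x,w\rangle$ lies in $[-J_3\Gamma_0/(2\lambda),\ \Gamma_0/2]$.

Over one period $2\pi/\nu_1$, the tilt follows a solution of $\lambda\ddot x+k_px=0$ with relative error $o(1)$. If $E$ is the energy of this solution, then $F=(1+o(1))E$ and its squared speed integrates to $2\pi\nu_1E/k_p$. For this solution, $|x|^2/2$ is a constant plus a sinusoid of frequency $2\nu_1$, with values in $[0,E/k_p]$. The positive and negative parts of its derivative $\langle x,w\rangle$ thus each integrate to at most $2E/k_p$.

By (19), the increment of $F$ over the period is at most

$$-\frac{k_dE}{k_p}\Big(2\pi\nu_1-(1+J_3/\lambda)\hat\Gamma+o(1)\Big).$$

Hence $F$ decays geometrically if $\hat\Gamma<2\pi\nu_1/(1+J_3/\lambda)$. This proves the lower bound.

For the upper bound, let $\Gamma=\hat\Gamma k_d$ with $\hat\Gamma>2\pi\nu_1$. Choose $u_1$ proportional to $k_d$ with $\pi\nu_1k_d<u_1<\Gamma/2$, and prescribe

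$$u^\circ=\tfrac12u_1\big(1\pm\operatorname{sgn}\sin2\nu't\big),\qquad \nu'=\sqrt{(k_p-u_1/2)/\lambda}.$$

Divide each interval where $u^\circ=u_1$ into short pieces. On each piece, switch the sign of $\psi^\circ$ once, at an instant that returns $r^\circ$ to zero at its end.

As the pieces shrink, $r^\circ$ and $2\int y^\circ=J_3r^\circ+k_d\int r^\circ$ tend uniformly to zero. Thus these inputs are strokes, and their transition matrices converge to that of the damped Meissner equation

$$\lambda\ddot x+k_d\dot x+(k_p-u^\circ)x=0.$$

For each real component, put $a_j=e^{i\nu't}(\nu'x_j+i\dot x_j)$. Averaging in the slow time gives

$$\dot a_j=-\frac{k_d}{2\lambda}a_j\mp\frac{u_1}{2\pi\lambda\nu_1}\bar a_j.$$

Since $u_1>\pi\nu_1k_d$, one sign amplifies both real parts and the other amplifies both imaginary parts. Choose a long interval of slow time, then a small $k_d$, and then short pieces. One of the two strokes at least doubles the norm of any given $(a_1,a_2)$, and Lemma 2 applies. ∎

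## V. NUMERICAL EXAMPLES

The following values are evaluations of the formulas above; no simulation is involved.

First consider the tuning of [8]: $J=\operatorname{diag}(1,2,3)$, $k_p=5$, $k_d=1$, $c_\Gamma=3$, and $\tau_{\max}=2.5$, in SI units. An attitude error of $\arcsin0.4$ about $e_1$, growing at the rate $0.5$, has $\|\tau\|=2.5$ and $V<0.55$. Hence $\Gamma\le\Gamma_d<0.56$.

The closed form (9) does not reach the level $0.56$, but the pointwise test (13) does. Take $g=0.28$ and $n=0.4$, and put $a=g-u$. The left-hand side of (13) is at least $0.48-0.462\sqrt a$. The right-hand side is at most

$$a^2/4.72+(\sqrt u+0.319\sqrt a)^2\le0.28+0.338\sqrt a-0.838a.$$

Their difference is at least $0.2-0.8\sqrt a+0.838a>0$, and (14) also holds. Thus this tuning has exponential pointing convergence under every roll command outside the range of the repulsive field.

For the same body, $\varrho\approx0.338$, $K\approx5.82$, and

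$$\beta(\pi/2)=\frac{4\varrho\cos(\pi\varrho/2)}{\pi(1-\varrho^2)}\approx0.419.$$

By Theorem 4, $\Gamma^*/k_d^2$ tends to approximately $33.1$ as $k_d\to0$, for every $T_s$ and every $c_\Gamma\le3.89$. In this limit, the choice $c_\Gamma=3$ gives the same leading constant as having no trigger.

Finally, keep the gains and take $J=\operatorname{diag}(10.4,10.4,0.2)$. Theorem 1 certifies every $\Gamma\le0.18$. Theorem 2 gives $\Omega_0=1.4$ and $V_0=0.396$. For large $\kappa$, roll rates slightly above $1.4$ rad/s therefore admit stable coning when $\Gamma>0.396$ for the continuous ERG, and when $\Gamma>1.188$ for $c_\Gamma=3$.

## VI. CONCLUSIONS

An energy level that guarantees safety and set-point convergence on $SO(3)$ need not preserve pointing convergence during a roll about a principal boresight. Condition (9) restores this property and requires only a lower level. The condition is asymptotically exact for slender physical bodies, where periodic triggering does not change the critical level. Under light damping, the critical level has order $k_d$ for equal transverse inertias and order $k_d^2$ otherwise.

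The upper bounds of Theorems 3 and 4 use worst-case commands and large governor gains, so a fixed gain may tolerate a higher level. We have not determined $\Gamma^*$ exactly at general parameter values, nor the leading constant in the cases where the two bounds of Theorem 4 differ.
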